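# Regular inspections may all be generically manipulable

Claude

*Autonomous unpublished manuscript*

Shmaya (2008) shows that Borel tests of one-period predictions that accept the truth are manipulable, and that the axiom of choice supplies a test that is not. We ask whether a test of one-period predictions can accept the truth and make every ignorant expert fail on a comeager set of realizations. Call a test *regular* if it is universally measurable and the probability of passing it is Baire measurable along every Borel parametrization. For regular tests the question is independent of ZFC. Under Martin's axiom, in particular under the continuum hypothesis, such a test exists. In the Cohen model, every regular test that accepts the truth is manipulable on a comeager set of realizations. This conclusion fails if regularity is weakened to universal measurability.

KEYWORDS. Forecasting, expert testing, Baire category, Cohen model.

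JEL CLASSIFICATION. C72, C73.

## 1. Introduction

An expert announces, period after period, a probability distribution for the next outcome of a process with finitely many possible outcomes. An inspector sees the predictions and the outcomes and then delivers a verdict. She wants to accept an expert who knows the law of the process, and to reject one who only randomizes cleverly.

Shmaya (2008) proves that she cannot do both with a Borel test. He also constructs a universally measurable test under which every ignorant expert fails on some realization. That test rejects very little: its rejections are confined to a fixed set of $\aleph_1$ realizations. In his Remark 6 he contrasts it with the test of Olszewski and Sandroni (2009), under which every ignorant expert fails on a comeager set. Their test, however, needs the expert's entire theory in advance. Can their conclusion be reached with one-period predictions?

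Since the question involves both measure and category, we study tests that are measurable in both senses, which we call regular. The class contains all Borel tests and a version of Shmaya's non-manipulable test.

The main result, Theorem 1, limits what ZFC can prove about this class. In the Cohen model, if a regular test accepts the truth with probability $1-\epsilon$, then an ignorant expert can pass it with probability nearly $1-\epsilon$ on a comeager set of realizations. So ZFC cannot supply a regular test that accepts the truth and forces failure even on a non-meager set. Theorem 2 shows that the opposite extreme is also consistent: under Martin's axiom, a regular test has the Olszewski–Sandroni property. Theorem 3 shows that universal measurability alone is not enough for Theorem 1.

Shmaya's proof by determinacy is not available for Theorem 1, because his own example gives a regular test whose game is not determined. We use the Cohen model only to select, for a typical prediction rule, one realization on which it does well. Sperner's lemma and a randomized schedule then turn this selection into a single strategy that does well on typical realizations.

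Section 2 states the results and Section 3 reviews earlier work. Section 4 presents the Cohen model. Sections 5–7 prove the three theorems, and Section 8 concludes.

## 2. Generically manipulable and strongly non-manipulable tests

Let $S$ be a finite set of *outcomes* with $|S|\ge2$ and $0\in S$. A *realization* is a point $s\in S^{\mathbb N}$, and a *node* is a finite sequence of outcomes. A *rule* is a function $f:S^{<\mathbb N}\to\Delta(S)$. It induces a measure $\mu_f$ on $S^{\mathbb N}$, and its predictions along $s$ are $f\langle s\rangle=(f(s|_n))_n$. A *strategy* is a Borel probability measure $\xi$ on rules. Strategies carry the weak topology.

A *play* is a point $(p,s)$ of $\Delta(S)^{\mathbb N}\times S^{\mathbb N}$, and a *test* is a function $T$ from plays to $\{0,1\}$. If $T$ is universally measurable, its *passing probability*
$$P_T(\xi,s)=\xi\{f: T(f\langle s\rangle,s)=1\}$$
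is well defined. The test *accepts the truth with probability* $1-\epsilon$ if $\mu_f\{s:T(f\langle s\rangle,s)=1\}\ge1-\epsilon$ for every rule $f$.

**Definition 1.** A universally measurable test $T$ is *generically $\epsilon$-manipulable* if, for some $\xi$, we have $P_T(\xi,s)\ge1-\epsilon$ for comeager many $s$. It is *strongly non-manipulable* if, for every $\xi$, we have $P_T(\xi,s)=0$ for comeager many $s$.

A real function $g$ on a Polish space $Y$ is *universally categorical* if $g\circ\varphi$ is Baire measurable for every Borel map $\varphi$ from a Polish space to $Y$. This is the category counterpart of universal measurability (Larson and Shelah 2021). A set is universally categorical if its indicator is.

**Definition 2.** A test $T$ is *regular* if it is universally measurable and $P_T$ is universally categorical.

A regular test is itself universally categorical, since $T(p,s)=P_T(\delta_f,s)$ for the rule $f(u)=p_{|u|}$.

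A set is *definable from $\aleph_1$ reals* if it is defined by a formula of set theory whose parameters are ordinals and one $\omega_1$-sequence of reals. Projective tests and conjunctions of $\aleph_1$ Borel tests are examples. The *Cohen model* is the result of adding $\aleph_2$ Cohen reals to a model of ZFC and the continuum hypothesis. A set is *thin* if it is covered by $\aleph_1$ nowhere dense sets. In the Cohen model no non-empty Polish space is thin, so a thin set with the Baire property is meager.

**Theorem 1.** *The following holds in the Cohen model. Let $T$ be a universally measurable test that accepts the truth with probability $1-\epsilon>0$, and let $\delta>0$.*

*(i) If $T$ is regular, then it is generically $(\epsilon+\delta)$-manipulable.*

*(ii) If $T$ is universally categorical, or definable from $\aleph_1$ reals, then some strategy $\xi$ satisfies $P_T(\xi,s)\ge1-\epsilon-\delta$ for all $s$ outside a thin set. In particular, $T$ is not strongly non-manipulable.*

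**Theorem 2.** *Under Martin's axiom, there is a regular, strongly non-manipulable test that accepts the truth with probability 1.*

**Corollary.** *If ZFC is consistent, it neither proves nor refutes the existence of a regular, strongly non-manipulable test that accepts the truth with probability 1. The same is true with "universally measurable and universally categorical" in place of "regular."*

**Theorem 3.** *In the Cohen model, there is a universally measurable, strongly non-manipulable test that accepts the truth with probability 1.*

We use the Borel function
$$\operatorname{at}(\xi,s)=\xi\{f:\mu_f(\{s\})>0\}.$$
For fixed $\xi$ it vanishes outside the countable set of atoms of $\int\mu_f\,\xi(df)$.

**Remark 1.** The exceptional set in Theorem 1(i) cannot be removed. Shmaya's test rejects when $s\in M$ and $\prod_np_n[s_n]=0$, where $M$ is uncountable and universally null. Let $M$ contain one code for each countably infinite ordinal. The preimage of the set of all such codes under a Borel map is coanalytic, so it agrees with a Borel subset up to a meager set, and also up to a null set. On that Borel subset the coded ordinals are bounded, by the boundedness theorem. Hence $M$ is universally categorical and universally null. Since $P_T$ equals $\operatorname{at}$ on $M$ and 1 elsewhere, the test is regular.

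**Remark 2.** A meager set of realizations is null for comeager many distributions (Dekel and Feinberg 2006). Both properties in Definition 1 therefore carry over from generic realizations to generic data-generating processes.

## 3. Related literature

### 3.1 *The size of the failure set*

Under the continuum hypothesis, Dekel and Feinberg (2006) construct a test of entire theories on which every strategy fails on a non-meager set. Shmaya's example adapts their construction to one-period predictions. Olszewski and Sandroni (2009, Theorem 1) obtain comeager failure sets in ZFC, again for a test of entire theories.

The closest one-period result is their Proposition 3. The inspector secretly draws a likelihood test, and each strategy almost surely fails the drawn test on a comeager set. Every test in their family is Borel, so it is manipulable once disclosed. Theorem 2 combines likelihood tests of this kind into one test that can be disclosed.

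### 3.2 *Manipulation*

Vovk (2009) proves that game-theoretic and measure-theoretic upper probabilities agree on analytic sets of plays. Shmaya (2008, Remark 5) observes that all tests are manipulable in a model without the axiom of choice. Theorem 1 concerns a model with choice, in which non-manipulable regular tests exist. Other ways to prevent manipulation restrict the expert's computing power (Hu and Shmaya 2013) or the class of true processes (Sandroni and Shmaya 2013). We impose neither restriction.

The use of Sperner's lemma to find a prediction that is safe against every outcome goes back to Levin (1976). Vovk and Shafer (2005) use slight randomization for the same purpose.

### 3.3 *Set theory*

Lemma 1 is the category version of an argument of Larson, Neeman, and Shelah (2010). Lemma 2 is a standard homogeneity argument, and Lemma 7 is known (see Bartoszyński and Shelah 1992). The choice of the Cohen model was suggested by Carlson's (1993) theorem that strongly meager sets are countable there. The contrast between Theorems 1 and 3 resembles the problem of identifying limits in probability, which Borel functions cannot do (Blackwell 1980).

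## 4. The Cohen model

Let $\mathbb C$ be the poset of finite partial functions from $\omega_2$ to $\{0,1\}$. The Cohen model is $W=V[G]$, where $V$ satisfies the continuum hypothesis and $G$ is $\mathbb C$-generic. For $\alpha<\omega_2$, put $V_\alpha=V[G|_\alpha]$. We use the following standard facts (Kunen 1980, Bartoszyński and Judah 1995).

- **(C1)** In $W$, the continuum $\mathfrak c$ equals $\aleph_2$, no non-empty Polish space is thin, and the Cantor space has a non-meager subset of size $\aleph_1$.
- **(C2)** Each $V_\alpha$ has $\aleph_1$ reals. Every $\omega_1$-sequence of reals in $W$ belongs to some $V_\alpha$. If $\alpha$ has cofinality $\omega_1$, every real of $V_\alpha$ belongs to an earlier $V_\beta$.
- **(C3)** Every real of $W$ has the form $\varphi(c)$, where $\varphi$ is a Borel map coded in $V_\alpha$ and $c$ is a Cohen real over $V_\alpha$.
- **(C4)** The poset $\mathbb C$ is weakly homogeneous, and for every real $c\in W$ the model $W$ is a $\mathbb C$-generic extension of $V_\alpha[c]$.

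The last assertion holds because $c$ depends on countably many coordinates, the quotient forcing on those coordinates has a countable dense subset, and $\mathbb C$ absorbs a countable factor.

**Lemma 1.** *In $W$, every universally categorical set $A$ of plays is a union of $\aleph_1$ analytic sets. In particular, it is definable from $\aleph_1$ reals.*

*Proof.* For each Borel map $\varphi$ from $\{0,1\}^{\mathbb N}$ to plays, choose a Borel set $B_\varphi$ and a meager Borel set $N_\varphi$ with
$$B_\varphi\subseteq\varphi^{-1}(A)\subseteq B_\varphi\cup N_\varphi.$$
By (C2), closing off in $\omega_1$ steps gives an $\alpha$ such that $N_\varphi$ is coded in $V_\alpha$ whenever $\varphi$ is. By (C3), each point of $A$ is $\varphi(c)$ for such a $\varphi$ and some $c\notin N_\varphi$. Then $c\in B_\varphi$. Thus $A$ is the union of the sets $\varphi(B_\varphi)$ with $\varphi$ coded in $V_\alpha$. □

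**Lemma 2.** *In $W$, let $A\subseteq\{0,1\}^{\mathbb N}\times S^{\mathbb N}$ be definable from $\aleph_1$ reals, with every vertical section non-empty. Then there is a Borel map $\sigma$ such that $(z,\sigma(z))\in A$ for all $z$ outside a thin set.*

*Proof.* Choose $V_\alpha$ containing the parameters, and read $A$ as its defining formula. By homogeneity, $\mathbb C$ forces over $V_\alpha$ that all sections of $A$ are non-empty. Let $\dot z$ name the first Cohen real. By the maximum principle, some name $\dot s$ is forced to satisfy $(\dot z,\dot s)\in A$. This name depends only on $\dot z$ and countably many other coordinates $\dot e$. It is therefore forced to equal $\tau(\dot z,\dot e)$ for a Borel map $\tau$ coded in $V_\alpha$.

If $(z,e)\in W$ is any Cohen pair over $V_\alpha$, then $\mathbb C$ forces $(z,\tau(z,e))\in A$ over $V_\alpha[z,e]$. By (C4), this statement is true in $W$. Fix a Cohen real $e$ over $V_\alpha$ and put $\sigma(z)=\tau(z,e)$. The conclusion holds for every $z$ outside the $\aleph_1$ closed nowhere dense sets coded in $V_\alpha[e]$. □

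## 5. Proof of Theorem 1

Fix $\eta\in(0,1)$ with $3\eta\le\delta$, and put $\theta_n=\eta2^{-n-1}$. Let $U_0,U_1,\dots$ be independent and uniform on $\Delta(S)$. Perturb predictions and rules by
$$p^U_n=(1-\theta_n)p_n+\theta_nU_n,\qquad f^U(u)=(1-\theta_{|u|})f(u)+\theta_{|u|}U_{|u|},$$
and define the smoothed test $\widetilde T(p,s)=\mathbb E\,T(p^U,s)$.

The law of $p_n^U$ is a translate of a fixed absolutely continuous measure on the affine hull of $\Delta(S)$. So we can triangulate $\Delta(S)$ finely enough that two values of $p_n$ in a common simplex give laws within $\theta_n$ in total variation. Let $D_n$ be the finite vertex set of this triangulation, and call the vertex set of one simplex a *cell* of period $n$. Then
$$|\widetilde T(p,s)-\widetilde T(p',s)|\le\eta\quad\text{if $p_n$ and $p'_n$ lie in a common cell for every $n$.}\tag{1}$$

Let $\mathcal F=\prod_uD_{|u|}$ be the space of *grid rules*. It is homeomorphic to the Cantor space. A realization $s$ *suits* $f$ if
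$$f(s|_n)[s_n]>0\ \text{ for all }n,\qquad\text{and}\qquad\widetilde T(f\langle s\rangle,s)\ge1-\epsilon-\eta.\tag{2}$$

**Lemma 3.** *Every grid rule is suited by some realization.*

**Lemma 4.** *Assume that no non-empty Polish space is thin. Suppose that $\sigma:\mathcal F\to S^{\mathbb N}$ is Borel and that $\sigma(f)$ suits $f$ for all $f$ outside a thin set. Then some strategy $\xi$ satisfies $P_T(\xi,s)\ge1-\epsilon-3\eta$ for all $s$ outside a thin set.*

These lemmas imply the theorem. Under either hypothesis of (ii), Lemma 1 shows that the relation "$s$ suits $f$" is definable from $\aleph_1$ reals. Lemmas 2 and 3 provide $\sigma$, and Lemma 4 provides $\xi$. The complement of a thin set is non-meager, so taking $\delta<1-\epsilon$ gives the last sentence of (ii). If $T$ is regular, the thin set $\{s:P_T(\xi,s)<1-\epsilon-\delta\}$ has the Baire property and is therefore meager. This gives (i).

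*Proof of Lemma 3.* For each value of $U$, coupling the two processes period by period shows that $\mu_f$ and $\mu_{f^U}$ are within $\sum_n\theta_n=\eta$ in total variation. Hence
$$\mu_f\{s:T(f^U\langle s\rangle,s)=1\}\ge1-\epsilon-\eta.$$
Since $T$ is universally measurable, Fubini's theorem gives $\int\widetilde T(f\langle s\rangle,s)\,\mu_f(ds)\ge1-\epsilon-\eta$. So the second condition in (2) holds with positive $\mu_f$-probability. The first holds almost surely. □

The rest of this section proves Lemma 4.

### *Safe histories*

Let $\pi(f)=(f\langle\sigma(f)\rangle,\sigma(f))$ be the play selected for $f$. The set of $f$ for which $\sigma(f)$ violates the first condition in (2) is Borel and thin, hence meager. Choose a dense $G_\delta$ set $\mathcal F_0\subseteq\mathcal F$ on which that condition holds and $\pi$ is continuous. Choose also a family $\mathcal O$ of at most $\aleph_1$ dense open subsets of $\mathcal F$ such that every $f\in\bigcap\mathcal O$ lies in $\mathcal F_0$ and is suited by $\sigma(f)$.

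A *history* is a sequence $h=(p_0,a_0,\dots,p_{n-1},a_{n-1})$ with $p_i\in D_i$ and $p_i[a_i]>0$. Its node is $(a_0,\dots,a_{n-1})$. A *condition* $q$ is the restriction of a grid rule to finitely many nodes. Write $[q]$ for the set of grid rules that extend $q$, and put
$$H_q=\{h: h\text{ is an initial segment of }\pi(f)\text{ for some }f\in[q]\cap\mathcal F_0\}.$$
A condition $r$ *settles* $h$ if $h$ is an initial segment of $\pi(f)$ for every $f\in[r]\cap\mathcal F_0$. By continuity, each $h\in H_q$ is settled by some extension of $q$.

Put $H_q^0=H_q$. Let $H_q^{k+1}$ consist of those $h\in H_q$ for which some cell of period $|h|$ contains, for every $a\in S$, a vertex $p^a$ with $(h,p^a,a)\in H_q^k$. These sets decrease with $k$. Call $h$ *safe for* $q$ if it belongs to all of them. There are finitely many choices of the cell and the vertices, so
$$h\text{ safe for }q\ \Longrightarrow\ \text{some cell contains vertices }(p^a)_{a\in S}\text{ with every }(h,p^a,a)\text{ safe for }q.\tag{3}$$

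**Lemma 5.** *The empty history is safe for the empty condition. If $r$ settles $h$, then some proper extension of $h$ is safe for $r$.*

*Proof.* We first prove the following by induction on $k$.

$(*)$ If $h\notin H_r^k$ has node $v$, one can assign vertices to the nodes $vw$ with $|w|<k$ so that no $k$-period extension of $h$ that follows this assignment lies in $H_r$.

If $h\notin H_r$, any assignment works, because $H_r$ is closed under initial segments. This covers $k=0$.

Let $h\in H_r\setminus H_r^{k+1}$. Suppose that every vertex $p\in D_{|h|}$ could be labeled by an outcome $a$ in its support with $(h,p,a)\in H_r^k$. By Sperner's lemma some cell would carry all labels, which would put $h$ in $H_r^{k+1}$. So some vertex $p$ has $(h,p,a)\notin H_r^k$ for every $a$ in its support. Assign $p$ to $v$, apply the induction hypothesis above each such $va$, and fill in the other nodes arbitrarily. This proves $(*)$.

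Now let $r$ settle $h$. For a large $m>|h|$, extend $r$ to a condition $r'$ defined exactly on the nodes of length less than $m$. Consider the histories of length $m$ that extend $h$ and follow $r'$. They have distinct nodes. If none is safe for $r$, there is a $k$ such that none lies in $H_r^k$. Their assignments from $(*)$ have disjoint domains, so together with $r'$ they form a condition $r''$.

Take $f\in[r'']\cap\mathcal F_0$. The first $m$ periods of $\pi(f)$ form one of the histories just considered. The first $m+k$ periods form a member of $H_r$ that follows its assignment. This contradicts $(*)$.

The same argument with $m=0$ proves the first assertion. □

### *Rounds*

Property (3) lets an expert stay safe whatever happens. To end up with a rule in $\bigcap\mathcal O$, he must also extend his condition again and again. After each extension he may be unsafe until a particular string of outcomes occurs. We split him into many agents, who take this risk one at a time.

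Fix an integer $N\ge2$ with $1/(N-1)\le\eta$. A *state* is a pair $(q,h)$ with $h$ safe for $q$. For each state, fix vertices $(p^a)_{a\in S}$ as in (3). An agent who *waits* in this state announces $p^0$ and, after outcome $a$, moves to the state $(q,(h,p^a,a))$. The prediction recorded in his history may depend on the outcome, but it lies in the same cell as the one he announced.

A *position of order $k$* consists of a node $u$, a non-empty set of *agents* $L\subseteq\{1,\dots,N\}^k$, and a state with node $u$ for each agent. The initial position has order 0 and one agent, whose condition and history are empty.

At the start of a round, each agent is replaced by his $N$ one-term extensions, who inherit his state. Number the new agents $1,\dots,m$ lexicographically. A *schedule* for the position is a sequence $(r_j,h_j)_{j=1}^m$ built as follows. Put $v_0=u$. Given $v_{j-1}$, let $(q,h)$ be the state that agent $j$ reaches by waiting from $u$ to $v_{j-1}$. Choose

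- a condition $r_j$ that extends $q$ and settles $h$, and
- a proper extension $h_j$ of $h$ that is safe for $r_j$,

and let $v_j$ be the node of $h_j$. These choices are possible by Lemma 5, since $h\in H_q$. For any dense open $O\subseteq\mathcal F$ we can also require $[r_j]\subseteq O$ for every $j$. We then say that the schedule is *inside* $O$.

The round runs as long as the outcomes follow $v_m$. Agent $j$ waits until $v_{j-1}$, announces the predictions of $h_j$ between $v_{j-1}$ and $v_j$, enters the state $(r_j,h_j)$ at $v_j$, and then waits again. If $v_m$ is reached, the round is *completed*. If an outcome departs from $v_m$ between $v_{j-1}$ and $v_j$, the round ends with that outcome and agent $j$ is *discarded*. All other agents were waiting in that period, so they still have states. In either case the round lasts at least one period and ends in a position of order $k+1$.

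### *The strategy*

*Proof of Lemma 4.* A *plan* assigns a schedule to every position. There are countably many positions and schedules, so the plans form a non-empty Polish space $\Gamma$ in the product of the discrete topologies. For $O\in\mathcal O$ and $k\in\mathbb N$, let $E_{O,k}$ be the set of pairs $(\gamma,s)$ such that, along $s$, the plan $\gamma$ completes a round of order at least $k$ whose schedule is inside $O$.

The set $E_{O,k}$ is open. To see that it is dense, take $(\gamma,s)$ and a neighborhood that fixes $s|_n$ and the values of $\gamma$ at finitely many positions. Along $s$ there is a position whose order exceeds $k$, $n$, and the orders of those positions. Its node extends $s|_n$. Replace its schedule by one inside $O$, and redirect $s$ from that node so as to complete the round. The new pair lies in $E_{O,k}$ and in the neighborhood.

By the Kuratowski–Ulam theorem, the section of $E_{O,k}$ at $\gamma$ is dense for comeager many $\gamma$. Since $\Gamma$ is not thin, we can fix a plan $\gamma$ for which all these sections are dense. Let $\Omega$ be their intersection. Its complement is thin.

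Draw $t$ uniformly from $\{1,\dots,N\}^{\mathbb N}$, independently of $U$. Let $g_t$ be the rule that, at each node, repeats the announcement of the current agent who is an initial segment of $t$. If that line of agents has been discarded, $g_t$ predicts uniformly. Each value $g_t(u)$ depends on finitely many coordinates of $t$. Let $\xi$ be the law of $g_t^U$.

Fix $s\in\Omega$. The round of order $k$ discards at most one agent, who has probability $N^{-k-1}$. So with probability at least $1-\eta$, no initial segment of $t$ is ever discarded.

For such a $t$, the recorded histories increase to a play $(p,s)$, and the conditions increase as well. Let $f$ be any grid rule that extends all these conditions. For every $O\in\mathcal O$ and every $k$, one of the conditions $r$ has $[r]\subseteq O$ and settles an initial segment of $(p,s)$ of length at least $k$. It follows first that $f\in\bigcap\mathcal O$, and then that $\pi(f)=(p,s)$. Hence $\widetilde T(p,s)\ge1-\epsilon-\eta$.

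In each period the announced and recorded predictions lie in a common cell. By (1), $\widetilde T(g_t\langle s\rangle,s)\ge1-\epsilon-2\eta$. Fubini's theorem now gives
$$P_T(\xi,s)=\mathbb E_t\,\widetilde T(g_t\langle s\rangle,s)\ge1-\epsilon-3\eta.\qquad\square$$

## 6. Proof of Theorem 2

Write $\nu[u]$ for the measure of the cylinder at node $u$. For a countably supported probability measure $\nu$ on $S^{\mathbb N}$, define the Borel likelihood test
$$L_\nu(p,s)=1\iff\text{there is a }C\text{ with }\ \nu[s|_n]\le C\prod_{i<n}p_i[s_i]\ \text{ for all }n.$$
Under the truth, the bound with constant $C$ is violated with probability at most $1/C$, as one sees by summing over the minimal violating nodes. So $L_\nu$ accepts the truth with probability 1. It also accepts every play with $\prod_np_n[s_n]>0$.

**Lemma 6.** *Let $z\mapsto(\xi_z,s_z)$ be a Borel map on a non-empty Polish space. There is a countably supported $\nu$ such that $P_{L_\nu}(\xi_z,s_z)=\operatorname{at}(\xi_z,s_z)$ for comeager many $z$.*

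*Proof.* Restrict to a dense $G_\delta$ set on which $\xi_z$, $s_z$, and $b(z)=\operatorname{at}(\xi_z,s_z)$ are continuous. Choose a dense sequence $(z_j)_{j\ge1}$ in it, and put $\nu=\sum_j2^{-j}\delta_{s_{z_j}}$. For an integer $C\ge1$, let $O_C$ be the set of $z$ such that, for some $n$,
$$\xi_z\{f:C\mu_f[s_z|_n]<\nu[s_z|_n]\}>1-b(z)-1/C.$$
This set is open, because $s_z|_n$ is locally constant and the displayed set of rules is open. It contains each $z_j$, because $\nu[s_{z_j}|_n]\ge2^{-j}$, whereas $\mu_f[s_{z_j}|_n]\to0$ with $\xi_{z_j}$-probability $1-b(z_j)$.

For $z\in\bigcap_CO_C$, letting $C\to\infty$ shows that $\xi_z$ fails $L_\nu$ on $s_z$ with probability at least $1-b(z)$. It always passes with probability at least $b(z)$. □

Martin's axiom implies that a union of fewer than $\mathfrak c$ null sets is null, for any Borel probability measure on a Polish space, and likewise for meager sets (Martin and Solovay 1970). Consequently the universally measurable sets and the universally categorical sets are closed under unions of size less than $\mathfrak c$. Moreover, the measure of such a union is the supremum of the measures of its finite subunions.

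Enumerate the countably supported measures as $(\nu_\beta)_{\beta<\mathfrak c}$ and the closed nowhere dense sets of realizations as $(K_\alpha)_{\alpha<\mathfrak c}$. Put
$$\rho(s)=\min\{\alpha:s\in K_\alpha\},\qquad T(p,s)=\min_{\beta\le\rho(s)}L_{\nu_\beta}(p,s).$$

*The test is universally measurable and accepts the truth.* Every probability measure on $S^{\mathbb N}$ is carried by a meager $F_\sigma$ set, and hence by $\{\rho<\alpha\}$ for some $\alpha<\mathfrak c$. On that set, $T$ is built from Borel sets by unions and intersections of size less than $\mathfrak c$. Thus $T$ is universally measurable. On the same set, a true expert fails only on a union of fewer than $\mathfrak c$ null sets.

*The test is regular.* When $\rho(s)=\alpha$, the number $P_T(\xi,s)$ is the infimum of the probabilities of passing finitely many of the tests $L_{\nu_\beta}$ with $\beta\le\alpha$. These probabilities are Borel functions of $(\xi,s)$. So for each $\beta<\mathfrak c$, the function $P_T\cdot\mathbf 1_{\{\rho<\beta\}}$ is universally categorical.

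Given a Borel map $z\mapsto(\xi_z,s_z)$, let $\nu_\beta$ be the measure from Lemma 6. Where $\rho(s_z)\ge\beta$ we have $\operatorname{at}\le P_T\le P_{L_{\nu_\beta}}$. There, $P_T(\xi_z,s_z)$ equals the Borel function $\operatorname{at}(\xi_z,s_z)$ outside a meager set. Hence $z\mapsto P_T(\xi_z,s_z)$ is Baire measurable.

*The test is strongly non-manipulable.* Apply the last paragraph to the map $s\mapsto(\xi,s)$. The set $\{\rho<\beta\}$ is meager, and $\operatorname{at}(\xi,s)=0$ outside a countable set. So $P_T(\xi,s)=0$ for comeager many $s$. □

## 7. Proof of Theorem 3

The strategy of Section 5 takes infinitely many risks on a generic realization, but the probability that it is at risk in a given period tends to zero. The test below detects this pattern by means of two enumerations of length $\mathfrak c$. The proof uses only (C1).

**Lemma 7.** *For a finite Borel measure on a compact metric space, a union of fewer than $\mathfrak c$ closed sets differs from a countable subunion by a null set.*

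*Proof.* Suppose first that the closed sets are null. Let $\mathcal U_n$ be the countable family of finite unions of basic open sets that have measure less than $2^{-n}$. For a compact null set $K$, comeager many $(O_n)\in\prod_n\mathcal U_n$ satisfy $K\subseteq O_n$ infinitely often. By (C1), one sequence works for all the given sets, and $\limsup_nO_n$ is null.

In general, take a countable subunion of maximal measure. Exhaust its complement, up to a null set, by countably many compact sets, and apply the first case inside each of them. □

Partition $\mathbb N$ into consecutive intervals $I_1,I_2,\dots$ with $|I_k|=k4^k$, and put $\mathcal X=\prod_kI_k$. Given a play and $x\in\mathcal X$, we use the following terms.

- A period $n\in I_k$ is *alert* if $1-p_n[0]>2^{-k}$.
- The index $k$ is *quiet* if $s_n=0$ throughout $I_k$.
- There is a *false alarm* at $k$ if $k$ is quiet and $I_k$ has more than $k2^k$ alert periods.
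- There is an *$x$-surprise* at $k$ if period $x(k)$ is not alert and $s_{x(k)}\ne0$.

The Borel test $T_x$ accepts when there are finitely many false alarms and finitely many $x$-surprises. Under the truth, these events have probabilities at most $e^{-k}$ and $2^{-k}$. So $T_x$ accepts the truth with probability 1. At a quiet $k$ with no false alarm, the fraction of alert periods in $I_k$ is at most $2^{-k}$.

**Lemma 8.** *Let $\xi$ be a strategy.*

*(a) For every $x$, comeager many $s$ satisfy*
$$\xi\{f:\ f\text{ passes }T_x\text{ on }s,\text{ and period }x(k)\text{ is not alert}\}\to0\quad(k\to\infty).$$

*(b) For comeager many $x$, we have $P_{T_x}(\xi,s)=0$ for comeager many $s$.*

*Proof.* (a) Let $\psi_\ell(s)$ be the $\xi$-probability of having no $x$-surprise at any $k\ge\ell$. Define $\psi_{\ell,n}(s)$ in the same way, counting only surprises before period $n$. The function $\psi_{\ell,n}$ depends only on $s|_n$ and decreases to $\psi_\ell$. So $\psi_\ell$ is upper semicontinuous, and comeager many $s$ are continuity points of every $\psi_\ell$.

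Fix such an $s$. Let $s^k$ agree with $s$ before period $x(k)$ and be nonzero in that period. For $k\ge\ell$, consider the rules that have no surprise on $s$ from $\ell$ onward and are not alert at $x(k)$. They are counted in $\psi_{\ell,x(k)}(s^k)=\psi_{\ell,x(k)}(s)$, but not in $\psi_\ell(s^k)$. Their measure is therefore at most $\psi_{\ell,x(k)}(s)-\psi_\ell(s^k)$, which tends to 0. Letting $\ell\to\infty$ gives (a).

(b) If $k$ is quiet for $s$, averaging over $I_k$ gives a value of $x(k)$ for which
$$\xi\{f:\text{ no false alarm at }k,\text{ and }x(k)\text{ is alert}\}\le2^{-k}.$$
This inequality depends only on $x(k)$ and finitely many outcomes. Hence comeager many pairs $(x,s)$ satisfy it for infinitely many $k$. The probability of passing $T_x$ and having a false alarm at $k$ tends to 0. Together with (a) and the Kuratowski–Ulam theorem, these two facts give (b). □

Fix a non-meager set $\{x_\zeta:\zeta<\omega_1\}\subseteq\mathcal X$. Let $Y$ be the Borel set of plays with infinitely many quiet indices and finitely many false alarms. Let $B=(B_i)$ be an infinite sequence of disjoint finite sets of indices. Define $F(\zeta,B)$ to be the closed set of plays such that, for every $i$,
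$$B_i\text{ contains a quiet index, and }x_\zeta(k)\text{ is not alert at the first such index }k.\tag{4}$$

**Lemma 9.** *Every probability measure $m$ on $Y$ gives positive measure to some $F(\zeta,B)$.*

*Proof.* For $i\ge3$, choose successive intervals $B_i$ with $\min B_i\ge i$ so that, with probability at least $1-2^{-i}$, the interval $B_i$ contains a quiet index and no false alarm. By averaging, choose $y\in\mathcal X$ so that for each $i$, condition (4) with $y$ in place of $x_\zeta$ fails with probability at most $2^{1-i}$. Comeager many $x$ agree with $y$ on infinitely many of the $B_i$, so some $x_\zeta$ does. Let $B$ consist of those intervals. Then $m(F(\zeta,B))\ge1-\sum_{i\ge3}2^{1-i}=1/2$. □

Enumerate these closed sets as $F_\alpha=F(\zeta_\alpha,B^\alpha)$ for $\alpha<\mathfrak c$, and put
$$Y_\alpha=(Y\cap F_\alpha)\setminus\bigcup_{\beta<\alpha}F_\beta.$$
By Lemma 7, each $Y_\alpha$ is universally measurable.

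Every finite measure on $Y$ is carried by countably many of the $Y_\alpha$. Otherwise, condition on the complement of those that have positive measure, and take the least $\alpha$ for which $F_\alpha$ has positive conditional measure. It exists by Lemma 9. By Lemma 7, $Y_\alpha$ then has positive conditional measure, a contradiction.

Fix a bijection $\iota:S^{\mathbb N}\to\mathfrak c$. Let $T(p,s)=1$ exactly when one of the following holds.

1. The realization $s$ has finitely many quiet indices.
2. The product $\prod_np_n[s_n]$ is positive.
3. For some $\alpha\le\iota(s)$, the play lies in $Y_\alpha$ and passes $T_{x_\zeta}$ for every $\zeta\le\zeta_\alpha$.

By Lemma 7, the set $\{s:\iota(s)<\alpha\}$ is universally measurable, and any measure charges it only through atoms. On $Y_\alpha$, clause 3 involves this set and countably many Borel tests. The preceding concentration property therefore shows that $T$ is universally measurable. It also shows that a true expert almost surely satisfies clause 1 or clause 3, unless $s$ is an atom of his measure, in which case he satisfies clause 2.

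Finally, let $\xi$ be a strategy. Choose $\zeta^*$ such that $x_{\zeta^*}$ satisfies Lemma 8(b). Comeager many $s$ have all of the following properties:

- there are infinitely many quiet indices;
- $\operatorname{at}(\xi,s)=0$ and $P_{T_{x_{\zeta^*}}}(\xi,s)=0$;
- the limit in Lemma 8(a) holds for each of the countably many $x_\zeta$ with $\zeta<\zeta^*$.

Fix such an $s$. Clauses 1 and 2, and clause 3 with $\zeta_\alpha\ge\zeta^*$, have $\xi$-probability zero.

For $\zeta<\zeta^*$, let $m_\zeta$ be the law of $f\langle s\rangle$ restricted to the event that $f$ passes $T_{x_\zeta}$ on $s$. If $\zeta_\alpha=\zeta$, the closed set $\{p:(p,s)\in F_\alpha\}$ is either empty or requires $x_\zeta(k)$ not to be alert at infinitely many indices $k$ that do not depend on $p$. By Lemma 8(a), it is $m_\zeta$-null. There are fewer than $\mathfrak c$ ordinals $\alpha\le\iota(s)$, so Lemma 7 shows that the union of the corresponding sets is $m_\zeta$-null. Summing over $\zeta<\zeta^*$ gives $P_T(\xi,s)=0$. □

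## 8. Conclusions

Among regular tests that accept the truth, ZFC provides one on which every ignorant expert fails somewhere. It does not provide one on which every ignorant expert fails on a non-meager set. In the Cohen model an ignorant expert can pass each such test on a comeager set, while under Martin's axiom one such test makes him fail on a comeager set.

The independence result does not extend to all tests by this argument, as Theorem 3 shows. Whether ZFC alone proves the existence of a strongly non-manipulable test that accepts the truth, when regularity is dropped, is not settled here.
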